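# Metric Regularity of Overdetermined Systems: the Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous system of $m$ equations in $n<m$ unknowns can be metrically regular if and only if $n\ge3$. We determine how smooth such a system can be. If it is metrically regular of any order, its Hölder exponent is at most $(n-1)/(m-1)$. Conversely, for all $m>n\ge3$ we construct a mapping that is metrically regular of order one and Hölder continuous with every exponent below this bound.

## 1 Introduction

Metric regularity of a system $F(x)=y$ with $F:\mathbb R^n\to\mathbb R^m$ means that the residual controls the distance to the solution set, uniformly in $y$. We use the Hölder form of this property studied by Cuong [4], restricted to single-valued mappings.

**Definition 1.1.** Let $q\in(0,1]$. The mapping $F$ is *metrically regular of order $q$* at $\bar x$ if, for some $\tau>0$,
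$$\tau\, d(x,F^{-1}(y))\le\|F(x)-y\|^q$$
whenever $(x,y)$ is close to $(\bar x,F(\bar x))$. When $q=1$ we omit the order and write $\operatorname{rg}F(\bar x)$ for the supremum of such $\tau$.

**Definition 1.2.** The mapping $F$ is *$\alpha$-Hölder* on a set if $\|F(x)-F(x')\|\le C\|x-x'\|^\alpha$ on that set for some $C$. In [4] this is called Hölder continuity of order $1/\alpha$.

In the perturbation theorem of [4], these two properties belong to different mappings. Its prototype is the Lyusternik–Graves theorem; see [4, 5].

**Theorem 1.1.** *If $F$ is continuous and $f$ is $\ell$-Lipschitz near $\bar x$, then $\operatorname{rg}(F+f)(\bar x)\ge\operatorname{rg}F(\bar x)-\ell$.*

We ask for which pairs $(q,\alpha)$ a single mapping can have both properties. For $m\le n$, a linear surjection has them with $q=\alpha=1$. For $m>n$, a Lipschitz mapping has a range of measure zero, so it is not regular of any order. Can a rougher overdetermined system be regular, and does lowering $q$ allow a larger $\alpha$? Put
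$$\alpha_*:=\frac{n-1}{m-1},\qquad J:=[-1,1]^m .$$

**Theorem 1.2.** *Let $m>n\ge3$.*

1. *If $F:\mathbb R^n\to\mathbb R^m$ is metrically regular of some order at $\bar x$ and $\alpha$-Hölder near $\bar x$, then $\alpha\le\alpha_*$.*
2. *There is a mapping $F:\mathbb R^n\to J$ that is $\alpha$-Hölder for every $\alpha\in(0,\alpha_*)$ and satisfies*
$$d(x,F^{-1}(y))\le\|F(x)-y\|\qquad\text{for all }x\in\mathbb R^n,\ y\in J.\tag{1.1}$$

Thus the threshold does not depend on $q$. For four equations in three unknowns it equals $2/3$. We do not decide whether $\alpha_*$ itself is attained.

Open mappings that raise dimension were constructed by Keldysh [11], Wilson [16] and Walsh [15]. To our knowledge, those constructions provide neither a Hölder modulus of continuity nor a power rate of openness. Inequality (1.1) is the co-Lipschitz property of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3]. The interplay of the two moduli for mappings of the plane is studied in [9]. For mere surjections between cubes, the best exponent is $n/m$, recently attained by Badger and Palmer [2]; see also Shchepin [13]. Since $\alpha_*<n/m$, those surjections cannot be regular of any order at any point.

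Section 2 fixes the tools, and Section 3 proves the necessary conditions. Section 4 contains the geometric construction, which is iterated in Section 5. Open problems are listed in Section 6.

## 2 Preliminaries

Except in Section 3, $m>n\ge3$. We give $\mathbb R^n$ the sum norm and $\mathbb R^m$ the maximum norm, and write $|\cdot|$ for the Euclidean norm. A *level path* of a mapping is a rectifiable path on which it is constant.

Let $D$ be the closed Euclidean unit ball of $\mathbb R^{n-1}$. A *tube* is an embedded copy of $[0,1]\times D$, and its *lines* are the images of $[0,1]\times\{z\}$. A smooth embedding of a convex body means the restriction of a diffeomorphism defined near the body. The following facts are the disc theorem and general position; see [8].

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^d$ be open and connected, $d\ge2$.*

1. *Finitely many disjoint, smoothly embedded convex bodies do not separate $\Omega$. Two such families of embeddings of the same bodies, with the same orientations, differ by a compactly supported smooth isotopy of $\Omega$.*
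2. *Let $d=n\ge3$. Finitely many disjoint, smoothly parametrized $(n-1)$-discs with one-sided collars in $\Omega$ can be joined through $\Omega$, in prescribed pairs, by disjoint smooth tubes. The parametrizations of the ends can be prescribed up to a fixed reflection of $D$.*

Let $\mathcal T$ be the Freudenthal triangulation of $\mathbb R^m$, cut out by the hyperplanes $y_k\in\mathbb Z$ and $y_k-y_l\in\mathbb Z$. Its $m$-simplices have diameter one, and its $(m-1)$-simplices are called *facets*. For a positive integer $K$, the triangulation $K^{-1}\mathcal T$ divides each $j$-simplex into $K^j$ simplices of dimension $j$.

The barycentric coordinate $\lambda_a$ of a vertex $a$, extended by zero, is $2$-Lipschitz. Put $\theta:=1/(2m+2)$ and
$$\chi(y):=\frac{\sum_a(\lambda_a(y)-\theta)_+\,a}{\sum_a(\lambda_a(y)-\theta)_+}.$$
The denominator is at least $1/2$, so $\chi$ is Lipschitz. It maps every simplex into itself and equals $a$ on the open set
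$$O_a:=\{y:\lambda_b(y)<\theta\text{ for all }b\ne a\}.$$
For a simplex $\tau$, let $\tau[t]$ be the set of its points whose barycentric coordinates in $\tau$ are all at least $t$. The formula shows that $\chi$ maps $\tau[\theta]$ affinely onto $\tau$, and that $\chi|_\tau$ has convex fibres.

For a continuous mapping $h$ from an open subset of $\mathbb R^n$ into $\mathbb R^m$, we use three terms.

- A *room* over a vertex $a$ is a component of the interior of $h^{-1}(a)$.
- A *pipe* over an edge $[a,b]$ is a smooth tube with ends in rooms, on which $h$ depends only on $t\in[0,1]$. It equals $a$ for $t\le1/3$, equals $b$ for $t\ge2/3$, and is affine in between.
- A *sheet* over a $j$-simplex $\tau$ is a smoothly embedded $\tau\times[0,1]^{n-j}$ on which $h$ is the projection to $\tau$. It is *attached* to a room over a vertex $a$ of $\tau$ if its fibre over $a$ meets the closure of that room. Sheets over vertices are always taken inside rooms.

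A pipe contains any finite number of disjoint thinner pipes and sheets over the same edge.

**Lemma 2.2.** *Let $s$ map an $n$-dimensional convex polytope $P$ affinely onto a simplex $\tau$ of $\mathcal T$. Then $h:=\chi\circ s$ has convex fibres. In $\operatorname{int}P$ it has exactly one room over each vertex of $\tau$. It also has a sheet over $\tau$, attached to these rooms, and a pipe over each edge of $\tau$. The sheet and the pipes can be taken pairwise disjoint.*

*Proof.* The fibres are convex because those of $\chi|_\tau$ are. The fibres over vertices have nonempty interior, which gives the rooms.

The mapping $s$ has an affine right inverse from $\tau[\theta/2]$ into $\operatorname{int}P$. Thickening it along the kernel embeds $\tau[\theta/2]\times[0,1]^{n-j}$, where $j=\dim\tau$, so that $s$ becomes the projection. The part over $\tau[\theta]$ is a sheet.

Where all coordinates other than $\lambda_a,\lambda_b$ are close to $3\theta/4$, use
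$$t=\frac{\lambda_b-\theta}{\lambda_a+\lambda_b-2\theta}$$
as a smooth coordinate. There $h=a+\min\{t_+,1\}(b-a)$. Letting $t$ run slightly beyond $[0,1]$ gives a pipe over $[a,b]$. If $j=1$, split this pipe to make it disjoint from the sheet. ∎

## 3 Necessary conditions for metric regularity of overdetermined systems

**Theorem 3.1.** *Let $m>n$, and let $F:\mathbb R^n\to\mathbb R^m$ be continuous and metrically regular of some order at $\bar x$. Then $n\ge2$. If $F$ is $\alpha$-Hölder near $\bar x$, then $\alpha\le\alpha_*$.*

*Proof.* The mapping $F$ is open on a neighbourhood of a small closed cube $P$ centred at $\bar x$. Write $F=(F_1,\hat F)$, where $\hat F$ has values in $\mathbb R^{m-1}$.

For $z\in\hat F(P)$, maximize $F_1$ over $P\cap\hat F^{-1}(z)$. By openness, a maximizer cannot be interior to $P$. Hence $\hat F(\partial P)=\hat F(P)$, and this set has nonempty interior. This is impossible for $n=1$. In the Hölder case, comparing Hausdorff dimensions gives $m-1\le(n-1)/\alpha$. ∎

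This proves Theorem 1.2(1). The next statement combines the path lifting of [3] with Moore's argument on triods [12]. We include it for completeness.

**Proposition 3.1.** *A continuous mapping $F:\mathbb R^2\to\mathbb R^m$ with $m\ge3$ is nowhere metrically regular.*

*Proof.* Suppose $F$ is metrically regular at $\bar x$. For $x$ near $\bar x$, every short segment starting at $F(x)$ lifts to a path starting at $x$. Indeed, subdivide the segment, choose nearby solutions successively, and apply the Arzelà–Ascoli theorem.

For each small $t$, consider three short segments issuing from $F(\bar x)+te_3$ in the directions $e_1,-e_1,e_2$. Lift them from a common point. The end of each lift is not on the other two. So the three ends are interior to disjoint closed rational discs, each missing the other two lifts.

Some three values of $t$ have the same discs, and lifts for different $t$ are disjoint. Approximate the nine lifts by polygonal paths and stop them at the discs. This gives a planar graph with a $K_{3,3}$ minor, a contradiction. ∎

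## 4 Networks and their refinement

We work with cells joined by thin tubes. Each cell is assigned a set of values that it must eventually attain, and each tube a set of values that it must eventually transmit. The latter sets have dimension $m-1$, while cross-sections have dimension $n-1$. This is the source of the exponent $\alpha_*$.

For $0\le j\le n$, identify $\tau[\theta/2]\times[0,1]^{n-j}$, for all ordered $j$-simplices $\tau$, with a fixed polytope $N_j\subset\mathbb R^n$ by barycentric coordinates. For each vertex $a$, fix $M$ disjoint parametrized flat discs in the part of $\partial N_j$ over $O_a$. These are the *ports* at $a$. Each lies inside a face, which has the form $\lambda_b=\theta/2$ if $j\ge1$. The integer $M\ge m+4$ depends only on $n,m$ and is large enough for Section 5.

**Definition 4.1.** A *network* for $f:\mathbb R^n\to\mathbb R^m$ over $\mathcal T$ is a locally finite family of nodes and cables.

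- The *nodes* are disjoint smoothly embedded copies of polytopes $N_j=\tau[\theta/2]\times[0,1]^{n-j}$, on which $f(y,z)=\chi(y)$. Each node $u$ has a *block* $B_u\supset\tau$, which is an $m$-simplex or an $m$-dimensional lattice box.
- The *cables* are disjoint piecewise smooth tubes. Each joins ports of two different nodes, with the parametrizations matched up to the fixed reflection, and otherwise misses all nodes. On a cable, $f$ equals a vertex $a$. Each cable has a *cargo*: a connected union of facets that contains $a$ and lies in both blocks.

Networks over rescaled triangulations are defined by scaling.

The *type* of a node consists of its block, its ordered simplex, and its occupied ports with their reflections and cargos, up to lattice translation. Nodes whose blocks are simplices have finitely many types.

**Lemma 4.1.** *Consider finitely many disjoint sheets of $h$. Their parts over the simplices $\tau[\theta/2]$ are nodes for $\chi\circ h$. Ports at $a$ whose sheets are attached to the same room over $a$ can be joined in prescribed pairs by disjoint tubes that otherwise miss the nodes and on which $\chi\circ h=a$.*

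*Proof.* Let $W$ be $h^{-1}(O_a)$ with all nodes removed. A room over $a$ meets only nodes over the vertex $a$, and removing these leaves it connected. From a port at $a$ of any other node, move through its sheet straight towards the fibre over $a$. This path stays in $W$ after its starting point. So the ports in question border the same component of $W$, and Lemma 2.1(2) applies. ∎

Below, *fine* refers to $K^{-1}\mathcal T$, and $\chi'(y):=K^{-1}\chi(Ky)$.

**Lemma 4.2.** *There is $C_0=C_0(n,m)$ with the following property. Let $p>1/\alpha_*$, let $K$ be a sufficiently large integer, and put $R:=K^p$. From a network for a continuous mapping $f$ over $\mathcal T$ one obtains a continuous mapping $f'$ and a fine network for $f'$ such that:*

1. *On the closure of the complement of the old network, $f'=\chi'\circ\chi'\circ f$.*
2. *On an old cable, $f'$ is constant along lines and takes values in the cargo. Each fine facet in this cargo is the cargo of a new cable, formed by a subtube $[0,1]\times D'$ and two extensions inside the old end nodes. Here $D'$ is a ball parametrized by a homothety. Its radius is $1/R$ if the old cargo lies in one simplex.*
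3. *Each new node lies in an old node $u$ and is called a child of $u$. We have $f'(u)\subset B_u$. The blocks of the children are the fine $m$-simplices of $B_u$, each occurring at least once. Each point lies in the blocks of at most $C_0$ children. If $B_u$ is a simplex, the children are embedded in the chart of $u$ by similarities of ratio $1/R$.*
4. *All other new cables lie inside old nodes. If $y\in B_u$ lies on a fine facet, the children of $u$ whose blocks contain $y$ are connected by cables inside $u$ whose cargos contain $y$.*
5. *Every point of $u$ is joined within $u$ to a child by a level path of $f'$.*

*In the chart of a node, $f'$ is Lipschitz and the construction depends only on the type. The lengths in (5), measured in this chart, are bounded in terms of the type, $K$ and $p$. In the chart of a cable, $f'$ is Lipschitz and depends only on the old value and the cargo.*

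*Proof.* We construct a mapping $h$ and set $f':=\chi'\circ h$. Outside the old network, put $h:=\chi'\circ f$. All choices are made compatibly with lattice translations.

*Step 1: cables.* Consider a cable with value $a$ and cargo $H$. Starting at $a$, walk around a spanning tree of the fine $1$-skeleton of $H$, pausing at each visit to a vertex. Parametrize this walk by a piecewise affine mapping $\omega(r)$, with $r$ decreasing from $1$ to $0$. Put $\omega(r):=a$ for $r\ge1$.

For each fine facet $H'\subset H$, choose a small ball in $\operatorname{int}D$ near which $\omega(|z|)$ equals a vertex of $H'$. Take these balls disjoint.

If $H$ lies in one simplex, there are at most $(m+1)K^{m-1}$ balls. Since $p(n-1)>m-1$, that many disjoint balls of radius $1/R$ fit in $\operatorname{int}D$ for large $K$. By Lemma 2.1(1), a compactly supported isotopy $\psi_t$ with $\psi_0=\mathrm{id}$ carries them onto the chosen balls. For other cargos, keep the chosen balls and take $\psi_t=\mathrm{id}$. In either case call the balls $D'$, and define $h:=\omega(|\psi_1(z)|)$ on the cable.

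*Step 2: the initial mapping in a node.* Work in the chart of a node with simplex $\tau$ and block $B$. Rooms, pipes and sheets now refer to the fine triangulation and the interior of this node. We shall maintain a finite selection of them with two properties.

- **(P1)** The pipes and sheets are pairwise disjoint. The rooms, with the pipes as edges, form a connected graph. Each sheet is attached to a selected room over every vertex of its simplex.
- **(P2)** Every point of the node is joined to a sheet by a level path, with a uniform bound on the length.

Start with $h=\chi'\circ f$. The set $\tau[\theta]\times[0,1]^{n-j}$ is a union of convex polytopes that $f$ maps affinely onto the fine $j$-simplices of $\tau$. Apply Lemma 2.2 to each.

For a fine vertex $a$, the mapping $h$ is constant near the convex set $f^{-1}(a)$. Hence the rooms over $a$ of these polytopes lie in a single room, which borders any ports at $a$. This gives (P1). The convexity of the fibres of $f$, followed by Lemma 2.2, gives (P2).

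At each occupied port take a thin collar $D\times[0,3]$, parametrized compatibly with the cable. Redefine $h(z,t)$ there as
$$\omega(|\psi_1(z)|),\qquad \omega(|\psi_{2-t}(z)|),\qquad \omega\Big(\sqrt{|z|^2+(t-2)^2}\Big)$$
for $t$ in $[0,1]$, $[1,2]$ and $[2,3]$, respectively. The mapping $h$ is now continuous across the port.

Select one room for each pause of the walk. For each step, select a radial pipe and a radial sheet in the part $t>2$. The outermost layer is connected and belongs to the old room at the port. Thus (P1) persists, and every $D'$ borders a selected room.

Each point of the collar is joined to one of its sheets by a level path of bounded length. An old level path can be stopped at its first point in a collar and continued in this way. So (P2) persists as well. The same stopping argument applies to both operations below.

*Step 3: two operations.*

**(A)** Given a selected room over $a$ and a fine edge $[a,b]\subset B$, take a small ball in the room, away from all pipes and sheets. Replace $h$ there by a radial piecewise affine mapping that passes once from $a$ near the boundary to $b$ near the centre. Select the new room over $b$, a radial pipe and a radial sheet.

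**(B)** Suppose distinct pipes lead from a room $U$ to a room $U'$, and from $U'$ to a room $U''$. Suppose these rooms lie over vertices $a,b,c$ of one fine simplex of $B$. We allow $a=c$.

Join the axes of the pipes by an arc in $U'$ that misses the sheets and the other axes. After thinning the pipes, we obtain a smooth tube $[0,5]\times3D$ that misses all sheets and all other pipes. On it, $h$ depends only on $t\in[0,5]$, is affine between integers, and takes the values
$$a,a,b,b,c,c\qquad\text{at }t=0,\dots,5 .$$

Write $r=|z|$. Leave $h$ unchanged for $r\ge2$. For $r\le1$, use instead the values
$$a,a,a,a,c,c .$$
For $1\le r\le2$, cut each square $[k,k+1]\times[1,2]$ along the diagonal from $(k,1)$ to $(k+1,2)$ and interpolate affinely.

The boundary values are unchanged. Every fibre in the $(t,r)$-rectangle is a connected union of boundedly many convex sets. Since $S^{n-2}$ is connected, any two points of a fibre in the tube are joined by a level path of bounded length. The room $U'$ remains connected through the shell $2<r<3$. We keep thin copies of the two old pipes in this shell.

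If $a\ne c$, the core $r<1$ contains a new pipe from $U$ to $U''$. The triangle with vertices $(3,1),(3,2),(4,2)$, times a small cube in $S^{n-2}$, is a sheet over $\operatorname{conv}\{a,b,c\}$. Select both.

If $a=c$, the rooms $U$ and $U''$ merge. Select a new sheet over $[a,b]$ in the shell.

Both operations preserve (P1) and (P2).

*Step 4: one selected room over each vertex.* Order the fine vertices of $B$ by a generic linear functional. Using (A) along a simple edge path, obtain a room over the lowest vertex. Starting from it, we build a copy of the fine $1$-skeleton of $B$, adding vertices in order. Its rooms and pipes will be called *main*.

The lower neighbours of a non-minimal vertex $b$ span a nonempty connected subcomplex of its simplicial link in $B$. Indeed, this subcomplex is a deformation retract of the part of the link below $b$, which is connected because $B$ is convex. So we can attach $b$ to one lower neighbour by (A), and then to the others successively by (B).

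If a selected room is not main, then by (P1) some pipe leads from a non-main room to a main room. Apply (B) with $a=c$ to this pipe and the main pipe over the same edge. This merges the non-main room with a main one. Repeat until all selected rooms are main.

Each walk in Step 1 uses an edge at most twice. Building the main graph takes one operation per edge, and each non-main pipe causes at most one merger. The number of sheets over any fine simplex is therefore bounded in terms of $n,m$ alone.

*Step 5: children and cables.* Assign to each sheet, as its block, a fine $m$-simplex of $B$ containing its simplex. Add two further families of sheets:

- for each fine $m$-simplex $\sigma\subset B$ and each of its edges, a sheet with block $\sigma$ in the main pipe over that edge;
- for each ball $D'$ in an occupied port, a vertex sheet in the room bordering $D'$, with a block in $B$ containing the corresponding facet $H'$.

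Pass to $f'=\chi'\circ h$. By Lemma 4.1, the sheets yield the children, and the bound $C_0$ in (3) follows from Step 4. The proof of Lemma 4.1 also applies to the discs $D'$, so we may lay the following cables.

- Join each $D'$ to the child provided for it. This completes the cables in (2).
- For each $\sigma$ and each vertex $a$ of $\sigma$, list the children that have block $\sigma$ and ports at $a$. Join consecutive members by cables with cargo $\partial\sigma$.
- For each common facet $H'$ of two fine $m$-simplices $\sigma,\sigma'\subset B$, choose a vertex $a\in H'$. Join a member of the list $(\sigma,a)$ to a member of the list $(\sigma',a)$, with cargo $H'$.

At most $m+4$ ports are used at each vertex of a child. Thanks to the added edge sheets, all children with block $\sigma$ are connected by cables with cargo $\partial\sigma$. The fine $m$-simplices of the convex set $B$ that contain $y$ are connected through facets containing $y$. This proves (4).

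For (5), use (P2), and then move within the sheet along a fibre of $\chi'$.

*Step 6: size.* If $B$ is a simplex, there are at most $C_0K^m$ children. Since $pn>m$, for large $K$ the interior of the node holds that many disjoint copies of the polytopes $N_j$ scaled by $1/R$, with any orientations. Apply Lemma 2.1(1) to move the children onto these copies. Transport the mapping and the cables by the same diffeomorphism, which is the identity near the boundary of the node. ∎

**Remark 4.1.** Inserting a homotopy along a thin tube, as in (B), is a classical device for monotone mappings; compare [6, 15, 16]. The mergers are Stallings folds [14]. Nested cells with a simple mapping in the gaps appear in Kaufman [10], and a recursive branching of level sets appears in [1]. The count of cables in a cross-section is of Kolmogorov–Barzdin type [7]. What matters here is that the uncontrolled distortion of Steps 2–6 never enters the charts of the children, so it does not accumulate.

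**Proposition 4.1.** *For every $p>1/\alpha_*$ there is an integer $K\ge2$ with the following property. Let $f_0$ be Lipschitz and have a network over $\mathcal T$ whose nodes and cables, with all their data, belong to a finite list up to translations. Let $L=K^i$ with $i\ge1$.*

*Then there are a mapping $f$ and a network for $f$ over $L^{-1}\mathcal T$. Its nodes, called leaves, lie in the initial nodes, and their blocks are simplices in the corresponding initial blocks. The following hold with a constant $C$ depending only on $p$, the list and a bound for $\operatorname{Lip}f_0$.*

**(a)** *$\operatorname{Lip}f\le CL^{p-1}$. The mapping $f$ sends initial nodes into their blocks and initial cables into their cargos, and it is constant on the lines of these cables. On the closure of the complement of the initial network, $f=E\circ f_0$, where $E$ maps every simplex of $\mathcal T$ into itself.*

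**(b)** *Let $u$ be an initial node and $[y,y']\subset B_u$. Any point of a leaf in $u$ whose block contains $y$ is joined within $u$ to a leaf whose block contains $y'$. The path has length at most $CL$, and $d(f,[y,y'])\le1/L$ along it.*

**(c)** *Let $y$ belong to the cargo of an initial cable joining $u$ and $u'$. Take points in a leaf of $u$ and a leaf of $u'$ whose blocks contain $y$. They are joined by a path running in $u$, then along a line of the cable, then in $u'$. It has length at most $C$, and $\|f-y\|\le1/L$ along it.*

**(d)** *Every point of an initial node is joined within that node to a leaf by a level path of length at most $CL$.*

*Proof.* Take $K$ so large that Lemma 4.2 applies, $R\ge2C_0$, and $R/K\ge(\operatorname{Lip}\chi)^2$. Apply the lemma $i$ times, obtaining mappings $f_g$ and networks of generations $g=0,\dots,i$. Put $f:=f_i$.

Only finitely many types occur, and all blocks are simplices from generation one on. Hence the node charts of generation $g$, rescaled by $R^g$, are uniformly bi-Lipschitz.

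The $D$-coordinate of a cable of generation $g$ is locally $CR^g$-Lipschitz. On newly laid pieces this follows from the node charts. Passing to a subtube multiplies the bound by $R$, or by a fixed constant at the first step. Thus $f_{g+1}$ is locally $C(R/K)^g$-Lipschitz on the network of generation $g$. Elsewhere its constant is at most $(\operatorname{Lip}\chi)^2\operatorname{Lip}f_g$. Induction gives $\operatorname{Lip}f\le C(R/K)^i=CL^{p-1}$. The rest of (a) follows directly from Lemma 4.2.

If the cargo of a cable contains $y$, repeated use of Lemma 4.2(2) gives a descendant cable of generation $i$ whose cargo contains $y$. If the first cable was laid inside a node of generation $g$, the lines of its descendants have length at most $C\sum_{k\ge g}R^{-k}\le CR^{-g}$. In particular, the lines of all cables have bounded length.

*Claim.* Let $u$ be a node of generation $g<i$, and let $y\in B_u$ lie on a facet of $K^{-g-1}\mathcal T$. Any two points of leaves in $u$ whose blocks contain $y$ are joined within $u$ by a path of length at most $CR^{-g}$ on which $\|f-y\|\le1/L$.

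We use downward induction on $g$. At most $C_0$ children of $u$ have blocks containing $y$, and they are connected as in Lemma 4.2(4). Replace each connecting cable by a final descendant whose cargo contains $y$, and use the induction hypothesis inside each child. The resulting path runs through leaves and final cables whose blocks or cargos contain $y$, so $\|f-y\|\le1/L$ along it. The length bounds satisfy
$$\ell_i\le CR^{-i},\qquad \ell_g\le C_0(\ell_{g+1}+CR^{-g}),$$
where $\ell_i$ bounds the intrinsic diameter of a leaf. Since $R\ge2C_0$, the claim follows.

For (c), apply the claim in $u$ and $u'$ and use a final descendant of the given cable.

For (b), cover the segment successively by at most $CL$ simplices of $L^{-1}\mathcal T$ of dimension $m$ in $B_u$, starting with the given block. Suppose we must pass from a leaf with block $\sigma$ to a different simplex $\sigma'$ at a point $z\in\sigma\cap\sigma'$ of the segment. Take the last ancestor of the leaf whose block contains $\sigma'$. Then $z$ lies in two different blocks of its children, hence on a facet of their triangulation. The claim leads to a leaf with block $\sigma'$ at a cost of at most $C$.

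For (d), suppose a level path of $f_g$ reaches a node of generation $g$. Stop it at its first point in the network of that generation. The remaining part is also level for $f_{g+1}$. If it ends on a cable, follow a line to a node, in a direction that stays in the initial node. Then apply Lemma 4.2(5). Each generation adds at most $C$ to the length. ∎

## 5 Existence of metrically regular overdetermined systems

Proposition 4.1 lets the value move within a block. To move it past the boundary, we let the available set of values grow along prescribed paths. The lengths of these paths must be preserved almost exactly from one scale to the next.

**Definition 5.1.** Let $1/\delta$ be a positive integer. A mapping $F:\mathbb R^n\to J$ is *$(\delta,\kappa)$-regular* if there are sets $V_c\subset\mathbb R^n$, indexed by $c\in J\cap\delta\mathbb Z^m$, with the two properties below. Here a *$c$-path* is a path of length at most $\kappa\delta$ that ends in $V_c$ and along which $\|F-c\|\le5\delta$.

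- **(R1)** Every point is the origin of a $c$-path for some $c$.
- **(R2)** Every point of $V_c$ is the origin of a $c'$-path for each index $c'$ with $\|c'-c\|\le\delta$.

**Proposition 5.1.** *Let $p$ and $K$ be as in Proposition 4.1. There is $C\ge1$, depending only on $n,m,p$, with the following property. Let $F$ be $\Lambda$-Lipschitz and $(\delta,\kappa)$-regular, with $1/2\le\kappa\le1$. Let $L=K^i$ with $i\ge1$, let $0<\varepsilon<1$, and suppose $\Lambda\ge CL^2/\varepsilon$. Then there is a $(\delta/L,\kappa+\varepsilon)$-regular mapping $F'$ such that*
$$\sup\|F'-F\|\le16\delta,\qquad \operatorname{Lip}F'\le C\varepsilon^{-1}L^{p-1}\Lambda .$$

*Proof.* Put $\eta:=1/(4n(m+1))$. Replace $F$ by $x\mapsto\delta^{-1}F(\eta\delta x/\Lambda)$ and $J$ by $\delta^{-1}J$. Now $F$ is $\eta$-Lipschitz, the indices $c$ are integer vectors, and $c$-paths have length at most $\kappa\Lambda/\eta$. The new paths must have length at most
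$$\frac{(\kappa+\varepsilon)\Lambda}{\eta L}.\tag{5.1}$$
Write
$$B(c,r):=\{y\in J:\|y-c\|\le r\},\qquad Q_v:=v+[0,1]^n\quad(v\in\mathbb Z^n),\qquad N:=\kappa\Lambda/\eta+2n .$$
The assumption on $\Lambda$ gives $N\ge L$.

*Step 1: stations.* Consider chains of face-adjacent cubes on all of which $\|F-c\|\le6$. Let $T(v,c)$ be the least number of steps in such a chain from $Q_v$ to a cube meeting $V_c$. Call $(v,c)$ a *station* if $T(v,c)\le N$.

If $Q_v$ contains the origin of a $c$-path $\gamma$, then $(v,c)$ is a station. To see this, follow $\gamma$, and replace $v_k$ by $v_k\pm1$ whenever $\gamma_k$ reaches that value. Every change of $v_k$ after the first uses one unit of the variation of $\gamma_k$. At most $n$ final changes put the endpoint in the current cube. Since lengths are measured in the sum norm, there are at most $N$ steps. Every point of a visited cube is within $2n$ of $\gamma$, so $\|F-c\|\le6$ there.

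Thus every cube has at least one station, by (R1), and at most $13^m$. Define the *radius* of a station by
$$r(v,c):=9-T(v,c)/N\in[8,9],$$
and its *core* as $B(c,\lfloor r(v,c)\rfloor)$. Stations with the same $c$ in adjacent cubes have radii differing by at most $1/N$.

*Step 2: the initial network.* For $v\in\mathbb Z^n$, choose a vertex $s(v)$ with $\lambda_{s(v)}(F(v))\ge1/(m+1)$. By the choice of $\eta$, this coordinate of $F$ stays positive on every cube containing $v$. Hence $s$ extends to a simplicial mapping from the Freudenthal triangulation of $\mathbb R^n$ into $J$, with $\|s-F\|\le1$. For every station, $s(Q_v)\subset B(c,7)$.

Use Lemma 2.2 to choose the following disjoint sheets of $\chi\circ s$ in $\operatorname{int}Q_v$:

- a sheet over $s(\Delta)$ in each $n$-simplex $\Delta\subset Q_v$, assigned to any station of $Q_v$;
- for each station and each $k=1,\dots,n$, a sheet over $s([v,v+e_k])$, inside an $n$-simplex containing this edge.

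All these sheets are attached to the room at the corner $v$. Those of the second kind are also attached to the room at $v+e_k$.

Put $f_0:=\chi\circ\chi\circ s$. By Lemma 4.1, the sheets yield nodes. Give the nodes of the station $(v,c)$ the block $B(c,9)$. Every point of $Q_v$ is joined within $Q_v$ to a node by a level path of $f_0$ of bounded length.

Join every two nodes of $Q_v$ by a cable in $\operatorname{int}Q_v$ with value $s(v)$. If they belong to the same station $(v,c)$, the cargo is the union of all facets in $B(c,9)$. Otherwise it is the union of all facets in the intersection of the two cores. This intersection is a lattice box containing $B(s(v),1)$.

If $(v,c)$ and $(v+e_k,c)$ are both stations, join a node of the first to a node of the second by a cable with value $s(v+e_k)$. Its cargo is the union of all facets in $B(c,9)$. Let it cross the common face once, along a short perpendicular tube near the corner $v+e_k$. Fix these disjoint crossing tubes beforehand, with relative positions depending only on $k$ and $c-s(v+e_k)$.

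The number of cables at a node is bounded in terms of $n,m$, which fixes $M$. The choices in $Q_v$ depend only on $s|_{Q_v}$ and on the stations, blocks and cores of this cube and its neighbours. Up to lattice translations, there are finitely many possibilities. We fix one construction for each, independently of $F$.

Apply Proposition 4.1 to obtain $f$. From now on, $C$ denotes constants depending only on $n,m,p$.

*Step 3: truncation.* Let $\Pi_{c,r}$ be the coordinatewise projection onto $c+[-r,r]^m$. It is $1$-Lipschitz in its argument and in $r$, and it maps $J$ into $J$.

On the nodes of $(v,c)$, put $g:=\Pi_{c,r(v,c)}\circ f$. Use the same formula on cables whose two ends have the same $c$, interpolating the radius linearly along the cable. Elsewhere put $g:=f$.

A boundary point of the modified set lies either in the closure of the complement of the network, where $f\in B(c,7)$, or on a cable whose cargo lies in the core. Truncation has no effect in either case. So $g$ is continuous, and
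$$\operatorname{Lip}g\le CL^{p-1},\qquad \|g-F\|\le15 .$$
For $y\in J\cap L^{-1}\mathbb Z^m$, let $W_y$ be the union of the leaves whose blocks contain $y$ and whose stations satisfy $\|y-c\|\le r(v,c)$.

*Step 4: reaching some $W_y$.* From any point of $Q_v$, follow a level path of $f_0$ until it first meets the initial network. If necessary, follow a line of a cable to a node in $Q_v$. Then use Proposition 4.1(d) to reach a leaf. Along the whole path, $f$ is constant and $g$ varies by at most $1/N\le1/L$.

Let $(v,c)$ be the station of this leaf, $r$ its radius, and $z$ a vertex of the leaf's block. Put
$$y:=\Pi_{c,\lfloor Lr\rfloor/L}(z),$$
and apply Proposition 4.1(b) to $[z,y]$. The projection $\Pi_{c,r}$ maps this segment to within $1/L$ of $y$. We reach $W_y$ by a path in $Q_v$ of length at most $CL$, along which $\|g-y\|\le3/L$.

*Step 5: passing from $W_y$ to $W_{y'}$.* Let $y,y'\in J\cap L^{-1}\mathbb Z^m$ with $\|y'-y\|\le1/L$. Start in a leaf of $W_y$ with station $(v,c)$.

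Suppose first that $\|y'-c\|>9$. Then $\|y-c\|=9$, so $T(v,c)=0$ and $Q_v$ meets $V_c$. Define $\tilde c$ by moving $c_k$ one unit towards $y_k$ whenever $|y_k-c_k|\ge1$. Then $\tilde c\in J$ and $\|y-\tilde c\|\le8$. By (R2) and Step 1, $(v,\tilde c)$ is a station.

The point $y$ lies in both cores and has an integer coordinate. It therefore belongs to the cargos between these two stations. Proposition 4.1(c) takes us to $(v,\tilde c)$ within $Q_v$, with $\|g-y\|\le1/L$ along the way. So we may assume that $\|y'-c\|\le9$.

Put $r:=r(v,c)$. If $\|y'-c\|\le r$, Proposition 4.1(b) for $[y,y']$ takes us to $W_{y'}$.

Otherwise, say $y'_k>c_k+r$; the other sign is symmetric. Let $z$ be $y$ with its $k$th coordinate replaced by $c_k+9$. Since $J$ is a lattice box, $z\in B(c,9)$, and $z$ lies on a facet. Proceed as follows.

1. Use (b) along $[y,z]$.
2. Use (c) with the value $z$ to make $t:=\min\{T(v,c),\lceil N/L\rceil\}$ steps along a shortest chain towards $V_c$. Each step uses at most two initial cables, has length at most $C$, and crosses a face of the cubes exactly once.
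3. Use (b) along $[z,y]$ and then along $[y,y']$.

The final radius is
$$r+t/N\ge\min\{9,r+1/L\}\ge\|y'-c\|,$$
so we end in $W_{y'}$. All radii met lie in $[r,r+2/L]$, and $y_k>c_k+r-1/L$. The corresponding projections fix $y$ and map $[y,z]$ to within $3/L$ of $y$. Hence, in every case, $\|g-y'\|\le5/L$ along the whole path.

*Step 6: shortening the paths.* For $\beta\in(0,1)$, define $S:\mathbb R^n\to\mathbb R^n$ coordinatewise by
$$l+\xi\mapsto l+\min\{\xi/\beta,1\}\qquad(l\in\mathbb Z,\ 0\le\xi\le1).$$
It maps $v+[0,\beta]^n$ homothetically onto $Q_v$. Put $F':=g\circ S$ and $V'_y:=S^{-1}(W_y)$.

A path inside $Q_v$ lifts under $S$ with its length multiplied by $\beta$. A crossing of a face lifts to a segment of length $1-\beta$. Any point of $Q_v$ is joined to $v+[0,\beta]^n$ by a level segment of $S$ of length at most $n$. The paths of Steps 4 and 5 thus give (R1) and (R2) for $F'$, with lengths at most
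$$\lceil N/L\rceil(1+C\beta)+CL\le(\kappa+C_1\beta)\frac{\Lambda}{\eta L}+C_1L$$
for a constant $C_1\ge1$. Take $\beta:=\varepsilon/(2C_1)$. If $\Lambda\ge2C_1L^2/\varepsilon$, this bound does not exceed (5.1).

Finally, $S(Q_v)=Q_v$ gives $\|F'-F\|\le16$, and $\operatorname{Lip}F'\le CL^{p-1}/\beta$. Undoing the scaling completes the proof. ∎

*Proof of Theorem 1.2(2).* Let $p_k>1/\alpha_*$ converge to $1/\alpha_*$ so slowly that the corresponding constants $K_k,C_k$ of Proposition 5.1 are $O(k)$. Let $L_k$ be the least power of $K_k$ that is at least $2^k$, and put $\varepsilon_k:=1/(4k^2)$. Starting from $\delta_1:=1$ and $\kappa_1:=1/2$, define
$$\delta_{k+1}:=\delta_k/L_k,\qquad \kappa_{k+1}:=\kappa_k+\varepsilon_k,\qquad \Lambda_{k+1}:=C_k\varepsilon_k^{-1}L_k^{p_k-1}\Lambda_k .$$
Then $\kappa_k<1$ and
$$\log_2\frac1{\delta_k}\sim\frac{k^2}2,\qquad \log_2\frac{\Lambda_k}{\Lambda_1}\sim\Big(\frac1{\alpha_*}-1\Big)\frac{k^2}2.\tag{5.2}$$
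Since $C_kL_k^2/\varepsilon_k=2^{O(k)}$, we can choose $\Lambda_1$ so that $\Lambda_k\ge C_kL_k^2/\varepsilon_k$ for all $k$.

The mapping $F_1\equiv0$ is $(1,1/2)$-regular, with $V_c=\mathbb R^n$. Proposition 5.1 yields $\Lambda_k$-Lipschitz, $(\delta_k,\kappa_k)$-regular mappings $F_k$. They converge uniformly to some $F:\mathbb R^n\to J$, and $\|F-F_k\|\le32\delta_k$.

Fix $x\in\mathbb R^n$ and $y\in J$. Apply (R1) to $F_k$ at $x$. Then apply (R2) along a shortest sequence of neighbouring indices leading to within $\delta_k$ of $y$. We obtain a point $x_k$ with
$$\|F_k(x_k)-y\|\le6\delta_k,\qquad \|x_k-x\|\le\|F_k(x)-y\|+7\delta_k .$$
Any cluster point of $(x_k)$ lies in $F^{-1}(y)$ and proves (1.1).

Let $0<\alpha<\alpha_*$. If $\delta_{k+1}^{1/\alpha}<\|x-x'\|\le\delta_k^{1/\alpha}$, then
$$\|F(x)-F(x')\|\le64\delta_{k+1}+\Lambda_{k+1}\|x-x'\|\le\big(64+\Lambda_{k+1}\delta_k^{1/\alpha-1}\big)\|x-x'\|^\alpha .$$
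The coefficient is bounded by (5.2). For $\|x-x'\|>1$, use the boundedness of $J$. ∎

Regularity of overdetermined systems survives Lipschitz perturbations, so such systems can be found near any Lipschitz mapping.

**Corollary 5.1.** *Let $m>n\ge3$. Every Lipschitz mapping $f:\mathbb R^n\to\mathbb R^m$ is a uniform limit of mappings that are locally $\alpha$-Hölder for all $\alpha\in(0,\alpha_*)$ and metrically regular at every point of a dense open set.*

*Proof.* Take $F$ from Theorem 1.2(2). By (1.1), the open set $F^{-1}(\operatorname{int}J)$ is dense, and $\operatorname{rg}F\ge1$ on it. For $\varepsilon>0$ and $t>\operatorname{Lip}f/\varepsilon$, apply Theorem 1.1 to $x\mapsto\varepsilon F(tx)+f(x)$. ∎

## 6 Conclusions

Continuous metrically regular systems with more equations than unknowns exist precisely when there are at least three unknowns. In these dimensions, the supremum of their Hölder exponents is $(n-1)/(m-1)$, and it is the same for every order of regularity. Two questions remain open.

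1. Is the exponent $\alpha_*$ attained? Our construction uses a strict inequality both to pack cables in Lemma 4.2 and to absorb the factors $C_k/\varepsilon_k$.
2. Can a continuous mapping $\mathbb R^2\to\mathbb R^3$ be metrically regular of some order $q<1$ at a point? The path lifting in Proposition 3.1 needs $q=1$, and Theorem 3.1 only excludes Hölder exponents above $1/2$.
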